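# The Arity of Alternation Reduction in Second-order QBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lück showed that $k$ propositional quantifiers can be traded for one quantified Boolean function of arity $2k$ and one block of propositions. This work asks how small the arity can be with $d$ alternating blocks of function quantifiers, the first one existential. The new formula must be equivalent, of polynomial size, and have boundedly many propositional alternations. Classical depth reduction gives arity about $k/d$. We show that the optimal arity is asymptotically $k$, $k/2$ and $k/4$ for $d=1,2,3$. For every fixed $d\ge3$ it lies asymptotically between $k/(2d-2)$ and $k/\lfloor(3d-1)/2\rfloor$, so the classical bound is not optimal. As a consequence, complete binary AND/OR trees with $n$ leaves and one gate type per level have OR-AND-OR-AND circuits of size $2^{n^{1/4+o(1)}}$, and the exponent $1/4$ is best possible. All bounds are unconditional.

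## 1 Introduction

Quantifiers over Boolean functions turn QBF into a logic whose fragments are complete for the levels of the exponential hierarchy [16]. One tool behind these results is Lück's *first-order alternation reduction*. It stores an assignment tree for $k$ propositional quantifiers in a function of arity $2k$, after which one block of propositions is enough. Later work classified fragments of this logic by their alternations, terms and clauses [5, 6]. Here we study the arity, which determines how many bits each quantifier has to guess.

Additional function quantifiers lower the arity. One player announces the values on a cut through the game tree, the other picks a value to dispute, and the game continues in that subtree. With $d$ blocks this gives arity about $k/d$.

This is the depth reduction of Klawe, Paul, Pippenger and Yannakakis [12], which is the closest earlier work and the best previous bound known to me. They showed that every formula of size $n$ has a formula of depth $d+1$ and size $2^{O(n^{1/d})}$ with an OR gate at the output. They also showed that this is optimal for monotone formulas. Since the value of a game tree is monotone in its leaves, one might expect $k/d$ to be the answer.

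#### Contribution.

Let $\alpha_d$ be the optimal ratio of arity to $k$ when the first of the $d$ blocks is existential (Definition 2). It is shown that

$$\frac1{\max\{1,\,2d-2\}}\;\le\;\alpha_d\;\le\;\frac1{\lfloor(3d-1)/2\rfloor}.$$

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| classical upper bound | 1 | 1/2 | 1/3 | 1/4 | 1/5 |
| upper bound (Theorem 9) | 1 | 1/2 | **1/4** | 1/5 | 1/7 |
| lower bound (Theorem 13) | 1 | 1/2 | **1/4** | 1/6 | 1/8 |

The main new step is the upper bound for $d\ge3$. It rests on a two-move procedure for verifying exact counts, in which an objection names many members of a set but very few non-members. The construction has to use negations, because translations that keep the free function positive cannot beat $1/d$ (Proposition 16).

For the game trees of quantifier prefixes, the exponent of [12] at depth four thus drops from $1/3$ to the optimal $1/4$. Negations were known to help constant-depth circuits on other monotone functions [1], and optimal constant-depth circuits for Majority were found recently [14]. Here the saving occurs for read-once formulas.

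The lower bounds combine known methods, which are credited where they are used. They hold against formulas of size $2^{o(k)}$ with any fixed number of propositional alternations. For $d\ge4$ the bounds do not meet.

## 2 Preliminaries

We use the logic QBSF of [16]. Formulas are built from $0,1,\land,\lnot$, applications $f(\varphi_1,\dots,\varphi_r)$, and quantifiers over Boolean functions of any arity. Propositions are functions of arity zero. The size $|\varphi|$ is the number of symbols. Formulas are *equivalent* if they agree under all interpretations of their free variables, which may be proper functions. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

**Definition 1.** A *first-order formula of rank $k$* has the form $Q_1x_1\dots Q_kx_k\,H$, where the $x_i$ are propositions and $H$ is quantifier-free. A *$(d,c)$-form* is a formula
$$\exists\vec g_1\,\forall\vec g_2\,\cdots\,Q\vec g_d\;\psi,$$
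where $\psi$ is first-order with at most $c$ quantifier blocks. Its *arity* is the largest arity in $\vec g_1,\dots,\vec g_d$.

As in [16], the type of the first block is prescribed, so that it can merge with a preceding quantifier. The universal case is dual.

**Definition 2.** Let $\alpha_d$ be the infimum of all $\alpha$ with the following property. For some $c$, every first-order formula $\varphi$ of rank $k$ has an equivalent $(d,c)$-form of size at most $c|\varphi|^c$ and arity at most $\alpha k$.

For $\pi\in\{\exists,\forall\}^k$, let $F_\pi$ be the complete binary tree whose $i$-th level consists of OR gates if $\pi_i=\exists$ and of AND gates otherwise. Its leaves are distinct variables $z_x$ for $x\in\{0,1\}^k$. A first-order formula with prefix $\pi$ has the value $F_\pi(z)$, where $z_x$ is the value of $H$ at $x$.

**Definition 3.** A *referee* is a deterministic random access machine with constantly many registers and words of $O(k)$ bits. Its instructions are addition, comparison, bit operations, jumps, loads and stores. It can also read single bits of $\pi$, of $z$ and of strings $y_1,\dots,y_d\in\{0,1\}^{t(k)}$. It defines a *$d$-move game of time $t(k)$* if it halts within $t(k)$ steps and, for all $\pi$ and $z$,
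$$F_\pi(z)=1\iff\exists y_1\forall y_2\cdots Qy_d:\ \text{the referee accepts}.$$

The next lemma is Orponen's indirect simulation [18], with the arity accounted for.

**Lemma 4.** *Suppose there is a $d$-move game of time $2^a$, where $a=a(k)=O(k)$ is computable in time $k^{O(1)}$. Then first-order formulas of rank $k$ can be translated in polynomial time into equivalent $(d,1)$-forms of arity $a+O(\log k)$. Moreover, $F_\pi$ has a circuit of depth $d+1$ and size $2^{O(2^a)}$ with an OR gate at the output.*

*Proof.* Represent $y_i$ by a function $g_i$ of arity $a$. A further function $g$ records, for each step, the program counter and the registers before and after it. For a load, it also records the last earlier step that stored to the same address, or that there is none. This takes $O(k)$ bits per step, so $g$ has arity $a+O(\log k)$.

The record is correct iff the following conditions hold for all steps $\tau,\tau'$:

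- The first step starts in the initial state, and step $\tau$ follows the program and agrees with its successor.
- If $\tau$ is a load, then it points to an earlier store to its address and returns the stored value, or it has no pointer and returns zero.
- If $\tau$ is a load and $\tau'<\tau$ stores to its address, then $\tau$ has a pointer, and this pointer is at least $\tau'$.
- A bit read in step $\tau$ agrees with $\pi$, with the relevant $g_i$, or with $H$ at the queried assignment.

These conditions form a universal first-order formula $\mathrm{Corr}$ of polynomial size. Acceptance is a quantifier-free formula $\mathrm{Acc}$. Add $g$ to the last function block. Use $\mathrm{Corr}\land\mathrm{Acc}$ if that block is existential, and $\lnot\mathrm{Corr}\lor\mathrm{Acc}$ otherwise.

For the circuit, expand the $d$ quantifiers into gates. For fixed moves the referee is a decision tree of depth at most $2^a$. Write it as a DNF or a CNF so that its top gate merges with the last quantifier. ∎

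## 3 Counting in two moves

Fix $0<\varepsilon<1$ and let $K$ be sufficiently large. Write $\tilde O(x)$ for $x\cdot K^{O(1)}$, where the exponent may depend on $\varepsilon$. A *seed* is a uniformly random string of length $K^{O(1)}$.

We first need an approximate lower bound on the size of a set. Such tests go back to Goldwasser and Sipser [4], and the relation between precision and sample length is that of the coin problem [17, 2, 15]. In our version the seed is much shorter than the sample.

**Lemma 5.** *Let $|U|\le2^{3K}$, and let $R\le 2^{3K}$ be a power of two. To every seed $\sigma$ and every $m\in[|U|]$ one can assign a set $\mathcal F_{\sigma,m}$ of* samples*. A sample is a string of length $\tilde O(R)$ that names a list of elements of $U$, and membership in $\mathcal F_{\sigma,m}$ is decidable in time $\tilde O(R)$. For each $S\subseteq U$, with probability at least $1-2^{-K-1}$, the following hold for all $m$:*

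1. *If $|S|=m$, then some sample in $\mathcal F_{\sigma,m}$ lies within $S$.*
2. *If $|S|\le(1-1/R)m$, then none does.*

*Proof.* Let $\lambda$ be the power of two with $256K\le\lambda<512K$. Put $M=2^\lambda$ and $\ell=\log(R\lambda)+4$. Then $2\cdot4^\ell\le M^{1/8}$.

The *items of level $0$* are the pairs in $U\times[\lceil M/m\rceil]$, encoded injectively in the field with $M^3$ elements. An *item of level $i+1$* is a concatenation $\beta$ of two items of level $i$ such that $h_{i+1}(\beta)=0$. Here $h_{i+1}(\beta)$ consists of the first $\lambda$ bits of $\xi P_\beta(\theta)+\zeta$. The polynomial $P_\beta$ has the coefficient sequence $\beta$, and the seed supplies fresh field elements $\theta,\xi,\zeta$ for each level. The samples are the items of level $\ell$. They name the first components of their pairs. The length and time bounds are immediate.

Each $\beta$ is kept with probability $1/M$. The polynomials of two different sequences of equal length agree at $\theta$ with probability at most $2^\ell/M^3\le M^{-2}$. So both are kept with probability at most $M^{-2}(1+1/M)$.

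Fix $m\ge|S|$, and let $Mx_i$ be the number of items of level $i$ within $S$. Given the earlier levels, $x_{i+1}$ has mean $x_i^2$. If $x_i\le2$, its variance is at most $(x_i^2+x_i^4)/M\le20/M$. Chebyshev's inequality then gives $|x_{i+1}-x_i^2|\le M^{-1/4}$, except with probability $20M^{-1/2}$.

Put $y_i=(|S|/m)^{2^i}\le1$. We have $|x_0-y_0|\le M^{-1/4}$, and $|x_i^2-y_i^2|\le3|x_i-y_i|$ whenever $x_i\le2$. By induction, except with probability $20\ell M^{-1/2}$,
$$|x_i-y_i|\le4^iM^{-1/4}\le\tfrac12M^{-1/8}\qquad\text{for all }i\le\ell .$$
If $|S|=m$, this gives $x_\ell>0$.

If $|S|\le(1-1/R)m$, then $y_{\ell-4}\le e^{-\lambda}$, so $x_{\ell-4}\le M^{-1/8}$. By Markov's inequality, the last four steps satisfy $x_{i+1}\le M^{1/16}x_i^2$, except with probability $4M^{-1/16}$. The quantity $M^{1/16}x_i$ is then at most squared in each of these steps, starting from at most $M^{-1/16}$. It ends at most $1/M$. Hence $Mx_\ell<1$, and no sample lies within $S$.

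The total failure probability, over all $m$, is at most $2^{3K}\cdot5M^{-1/16}\le2^{-K-1}$. ∎

Next we make the count exact. One player submits a *report* on an unknown set $S$. The other answers with an *objection*, which names two sets $P$ and $N$. The objection is *true* if $P\subseteq S$ and $N\cap S=\emptyset$. What matters later is that $N$ is very small.

**Lemma 6 (Counting).** *Let $2\le g\le w\le2^K$, and let $V$ be the disjoint union of groups $V_1,\dots,V_w$ of size $g$. There are notions of* well-formed report *and* admissible objection*, depending on a seed but not on $S$, with the following properties.*

*Reports and objections have length $\tilde O(w^{1+\varepsilon})$ and can be checked within that time. A report contains numbers $m_1,\dots,m_w$. An admissible objection has $|P|=\tilde O(g)$ and $|N|=\tilde O(1)$. For each $S\subseteq V$, with probability at least $1-2^{-K}$:*

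1. *Some well-formed report has no true admissible objection.*
2. *Every such report satisfies $m_i=|S\cap V_i|$ for all $i$.*

*Proof.* Let $D=5K$, and let $q$ be the least power of two with $q\ge D^{1/\varepsilon}$. Choose $r$ and $T$ minimal with $q^r\ge g$ and $q^T\ge w$. Then $D^T\le(qw)^\varepsilon$.

Embed $V$ in $U=\mathbb Z_q^{r+T}$ so that the last $T$ digits give the group. We have $|U|\le2^{3K}$. We describe objections over $U$. To obtain objections over $V$, discard those with $P\not\subseteq V$ and replace $N$ by $N\cap V$.

*Hash functions.* For $t\in[T]$ and $j\in[D]$ put
$$h_{t,j}(u)=u_t+p_{t,j}(u_{t+1},\dots,u_{r+T})\bmod q .$$
The $p_{t,j}$ are independent of each other, and each has $q$-wise independent uniform values. Truncated random polynomials of degree less than $q$ provide them from a short seed. Consider the following property.

> $(*)$ For every $t$ and all $A_1,\dots,A_D\subseteq\mathbb Z_q$ of size at most $q/4$, fewer than $q^2$ tuples $(u_t,\dots,u_{r+T})$ satisfy $h_{t,j}(u)\in A_j$ for all $j$.

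Among any $q^2$ tuples there are $q$ that remain distinct when $u_t$ is deleted. Their hash values are independent. So $(*)$ fails with probability at most $T|U|^q\,2^{qD}4^{-qD}\le2^{-K-1}$.

The rest of the seed is used for Lemma 5, with $R=q^r4^T$. Note that $R\le|U|$ and $R=\tilde O(w^{1+\varepsilon})$. In the analysis we assume $(*)$ and the conclusion of that lemma.

*Cells and fragments.* A *cell of depth $t$*, for $0\le t\le T$, is given by a sequence $(j_1,v_1),\dots,(j_t,v_t)$. It consists of all $u$ with $h_{i,j_i}(u)=v_i$ for $i\le t$. The digits $u_{t+1},\dots,u_{r+T}$ of an element of the cell are arbitrary, and they determine $u_t,\dots,u_1$ in this order.

Fixing the last $T-t$ digits partitions the cell into *fragments of depth $t$*. Each fragment has $q^r=\tilde O(g)$ elements and can be listed in time $\tilde O(g)$. We distinguish cells and fragments by their descriptions. There are $D^tq^T=\tilde O(w^{1+\varepsilon})$ fragments of depth $t$, and those of depth $0$ include the padded groups.

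For a cell or fragment $X$ of depth $t<T$, write
$$X[j,v]=\{u\in X:h_{t+1,j}(u)=v\}.$$

*Reports.* A report assigns a number $m(\cdot)\in\{0,\dots,|U|\}$ to every cell, to every fragment $X$ of depth less than $T$, and to all its parts $X[j,v]$. The numbers $m_i$ are those of the padded groups.

A well-formed report must satisfy
$$m(C)=\sum_Xm(X),\qquad m(X)=\sum_vm(X[j,v]),\qquad m(C[j,v])=\sum_Xm(X[j,v])\tag{1}$$
for every cell $C$ of depth less than $T$, where $X$ ranges over the fragments of $C$. If $m(U)>0$, it must also contain a sample from $\mathcal F_{\sigma,m(U)}$.

*Objections.* There are three admissible kinds. In each, $X$ denotes a fragment of depth $t<T$.

- **(O1)** $P\subseteq X[j,v]$ with $|P|>m(X[j,v])$, and $N=\emptyset$.
- **(O2)** $P=\emptyset$, and $N$ consists of one element of the sample.
- **(O3)** $P\subseteq X$ with $|P|<m(X)$. Here $N$ must be the set of all $u\in X\setminus P$ such that
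$$|P\cap X[j,h_{t+1,j}(u)]|<m(X[j,h_{t+1,j}(u)])\quad\text{for every }j,$$
and it must have fewer than $q^2$ elements.

All these conditions can be checked within the stated time. For (O3) one lists $X$.

*Proof of 1.* Report the true counts and, if $S\neq\emptyset$, a sample within $S$. Then no objection (O1) or (O2) is true. If $P\subseteq S$ in (O3), there is some $u\in(S\cap X)\setminus P$. This $u$ belongs to $N$, so the objection is false.

*Proof of 2.* Take a well-formed report without a true admissible objection. Define the *deficit* $\Delta(Y)=m(Y)-|S\cap Y|$. Deficits also satisfy the equations (1). By (O1), the parts of fragments have non-negative deficits. Hence all deficits are non-negative.

Suppose that some $m_i$ is wrong. Then $\Delta(U)>0$. By (O2) the sample lies within $S$, so Lemma 5 gives
$$\Delta(U)<m(U)/R\le(q/4)^T .$$
Choose a cell $C$ of greatest depth $t$ with $0<\Delta(C)<(q/4)^{T-t}$. Since deficits are integers, $t<T$.

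Let $A_j=\{v:\Delta(C[j,v])>0\}$. For each $j$, the deficits of the cells $C[j,v]$ sum to $\Delta(C)$. If $|A_j|>q/4$, one of these cells would have a positive deficit below $(q/4)^{T-t-1}$. This contradicts the choice of $C$, so $|A_j|\le q/4$ for all $j$.

Now take a fragment $X$ of $C$ with $\Delta(X)>0$. Put $P=S\cap X$, and form $N$ as in (O3). For $u\in N$ and every $j$ we have
$$\Delta(C[j,h_{t+1,j}(u)])\ge\Delta(X[j,h_{t+1,j}(u)])>0,$$
so $h_{t+1,j}(u)\in A_j$. Elements of $C$ are determined by their digits from position $t+1$ on, so $(*)$ gives $|N|<q^2$. The objection is therefore admissible. It is also true, because $N\subseteq X\setminus S$. This is a contradiction. ∎

## 4 Alternation reduction with small arity

In the worst case, the classical construction passes $2b$ levels of the tree with two moves of length about $2^b$. We now pass $3b$ levels. As in inductive counting [11, 21], an exact count allows a player to establish an entire set by exhibiting only its members.

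A *literal* is a statement $z_x=0$ or $z_x=1$. A *certificate* for the value of a subtree is a winning strategy in it, together with the literals at the leaves that the strategy reaches. If the subtree has $i$ universal and $j$ existential levels, a certificate for the value $1$ has $2^i$ literals, and one for the value $0$ has $2^j$.

**Lemma 7.** *Let $1\le b\le K$, $w=2^b$ and $|\pi|=3b$. For each claim "$F_\pi(z)=v$" there are notions of* legal defence *and* legal challenge*, depending on a seed but not on $z$. Both have length $\tilde O(w^{1+\varepsilon})$ and can be checked within that time. A challenge contains a list of $\tilde O(w)$ literals.*

*For each $z$, with probability at least $1-2^{-K}$, the following holds for both values of $v$. The claim is true iff there is a legal defence against which every legal challenge contains a false literal.*

*Proof.* Take the shortest suffix of $\pi$ in which one of the two quantifiers occurs $b$ times. The other one occurs $e<b$ times. Let $V$ be the set of subtrees of height $b+e$.

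For these subtrees, one truth value has certificates of size $2^e$. Call this value *cheap*. The other value has certificates of size $w$. Let $S\subseteq V$ consist of the subtrees that take the cheap value on $z$.

The $w$ nodes at depth $b$ divide $V$ into groups of size $g=2^{b-e}$. Apply Lemma 6 to them.

A legal defence consists of a well-formed report and values $a_1,\dots,a_w$ for the nodes at depth $b$. These values must make the root evaluate to $v$.

A legal challenge contains either an admissible objection or one of the following additional kind.

- **(O4)** $N=\emptyset$ and $P\subseteq V_i$ with $|P|=m_i$, where the $i$-th node would have the value $1-a_i$ if $S\cap V_i$ were equal to $P$.

The challenge also contains a certificate of the cheap value for each member of $P$, and one of the other value for each member of $N$. Legality concerns only the shape of these certificates. Their literals form the list, whose length is
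$$|P|\,2^e+|N|\,w=\tilde O(w).$$
An objection can be completed to a challenge with only true literals exactly if it is true.

Assume the conclusion of Lemma 6. If the claim is true, use the true values $a_i$ and a report without true admissible objections. Its counts are correct. A true objection (O4) would have $P=S\cap V_i$, contradicting the correctness of $a_i$.

If the claim is false, consider any legal defence. If its report has a true admissible objection, we are done. Otherwise all $m_i$ are correct. Some $a_i$ is wrong, and then $P=S\cap V_i$ gives a true objection (O4). ∎

The seed is short enough to be removed by Lautemann's shifts [13] without an additional move.

**Lemma 8.** *For fixed $d\ge1$ and $\varepsilon>0$ there is a $d$-move game of time $2^{(1+\varepsilon)k/h}k^{O(1)}$, where $h=\lfloor(3d-1)/2\rfloor$.*

*Proof.* If $d=1$ or $k$ is bounded, the referee evaluates the tree itself. Otherwise add fewer than $h$ dummy quantifiers so that $k=hb$. Put $w=2^b$ and $K=2k$. For some $j\ge0$, the pair $(d,h)$ equals $(2j+1,3j+1)$ or $(2j+2,3j+2)$.

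*Disputes.* A dispute starts with a seed and a claim about the value of a node at depth $b$. It has $j$ stages. Each stage consists of a defence and a challenge as in Lemma 7, applied to the next $3b$ levels. At the start of his next move, the defender selects a literal of the challenge, and its negation becomes the new claim. The first player to move illegally loses the dispute.

If $d$ is odd, the literals of the last stage concern leaves. The referee reads them, and the defender wins iff one is false. If $d$ is even, the defender makes his last selection in a final move, which is empty when $j=0$. The remaining claim concerns a subtree of height $b$, and the referee evaluates it. In both cases the dispute has $d-1$ moves.

Call a seed *good* for $z$ if the conclusion of Lemma 7 holds at every node where a stage can start, with the true values of the nodes $3b$ levels below as inputs. A seed is bad with probability at most $2^{k-K}=2^{-k}$. For a good seed, backward induction shows that the defender wins iff his initial claim is true.

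*The game.* Let $\nu=k^{O(1)}$ be the seed length. Player $\exists$ announces values for the nodes at depth $b$ that make the root true. She also announces seeds $\sigma_1,\dots,\sigma_\nu$.

Player $\forall$ selects one of these nodes and a seed $\sigma$. Starting in the same move, he defends the opposite value of that node in $\nu$ parallel disputes, with seeds $\sigma\oplus\sigma_i$. He wins iff he wins all of them.

If $F_\pi(z)=1$, player $\exists$ announces the true values. She chooses the $\sigma_i$ so that for every $\sigma$ some $\sigma\oplus\sigma_i$ is good. Such a choice exists, since a random one fails with probability at most $2^\nu2^{-k\nu}<1$. She wins the dispute with the good seed.

If $F_\pi(z)=0$, some announced value is wrong, and player $\forall$ selects it. Since $\nu2^{-k}<1$, he can choose $\sigma$ so that all $\sigma\oplus\sigma_i$ are good. He then wins every dispute.

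The referee needs time $w^{1+\varepsilon}k^{O(1)}$. ∎

**Theorem 9.** *For fixed $d\ge1$ and $\varepsilon>0$, every first-order formula of rank $k$ can be translated in polynomial time into an equivalent $(d,1)$-form of arity at most $(1+\varepsilon)k/\lfloor(3d-1)/2\rfloor$.*

*Proof.* For large $k$, apply Lemma 8 with $\varepsilon/2$ and then Lemma 4. For bounded $k$, expand the quantifiers. ∎

## 5 Lower bounds on the arity

Let $G_{d,u}$ be the read-once tree with $d$ alternating levels and an AND gate at the root, with fan-in $u$ on the first and last level and fan-in $u^2$ in between. It has $u^{e_d}$ leaves, where $e_d=\max\{1,2d-2\}$.

We use Håstad's block restrictions [8], read as projections in the sense of [20, 3]. The following switching lemma is a variant of his. Its proof is Razborov's encoding argument, as adapted to blocks by Thapen [22].

Let the variables be partitioned into blocks. Independently, *mark* each variable with probability $1/(w+1)$, and declare each block *live* with probability $p=1/(44w)$. The resulting projection $\rho$ sets unmarked variables to $1$. It replaces all marked variables of a live block $B$ by one new variable $z_B$, and sets the other marked variables to $0$. Write $\mathrm{DT}$ for decision tree depth.

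**Lemma 10.** *Every DNF $F$ of width at most $w$ satisfies $\Pr[\mathrm{DT}(F|_\rho)\ge t]\le2^{-t}$ for all $t\ge1$.*

*Proof.* Assume that no term contains complementary literals. Call a term *killed* if one of its literals has received the constant value false.

Consider the following decision tree. It takes the first term that is not killed and queries all unassigned $z_B$ occurring in it. If the term is satisfied, it accepts. Otherwise it repeats, and it rejects when all terms are killed.

Suppose that some path has at least $t$ queries. Fix one and cut it after $t$ queries. Let $T_1,\dots,T_l$ be its terms, and let $\mathcal B_i$ be the non-empty set of blocks queried for $T_i$.

Obtain $\rho'$ from $\rho$ as follows. Each block in $\mathcal B_i$ ceases to be live, and its variables that occur positively in $T_i$ lose their marks. Let $J_i$ be the set of positions in $T_i$ that lose a mark. Then
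$$\Pr[\rho]=\Pr[\rho']\cdot\Big(\frac p{1-p}\Big)^t\,w^{-\sum_i|J_i|}.$$

The *code* of $\rho$ consists of the sets $J_i$ and three pieces of data for each query: a position of its block in its term, its answer, and whether it is the last query for that term.

The code and $\rho'$ determine $\rho$. Suppose that $\mathcal B_1,\dots,\mathcal B_{i-1}$ and their original marks are known. Use these marks and the recorded answers on those blocks, and use $\rho'$ elsewhere. This extends the assignment under which the tree chose $T_i$, so all earlier terms are killed. By construction, $T_i$ is not killed. Hence $T_i$ is identified, and the code yields $\mathcal B_i$ and its original marks.

Finally, sum over all codes. Since $\sum_{J\subseteq[w]}w^{-|J|}\le e$ and $l\le t$, the probability in question is at most $(4ewp/(1-p))^t\le2^{-t}$. ∎

Let $\Sigma_d[w]$ be the class of functions $\exists y_1\forall y_2\cdots Qy_d\;T_y(z)$, where $y=y_1\dots y_d$ has at most $w-2$ bits and each $T_y$ is a decision tree of depth at most $w$.

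**Lemma 11.** *Fix $d\ge1$ and $0<\gamma<1$. If $u$ is sufficiently large and $2\le w\le u^{1-\gamma}$, then $G_{d,u}\notin\Sigma_d[w]$.*

*Proof.* For $d=1$, a tree that accepts the all-ones input leaves some variable unread, so it also accepts a false input.

For $d=2$ we use a depth-three argument in the manner of [10]. A function in $\Sigma_2[w]$ is a disjunction of at most $2^w$ CNFs of width at most $w$. Identify inputs with their sets of ones. The function $G_{2,u}$ has $u^u$ minimal true inputs, each of size $u$.

Suppose that a CNF implies $G_{2,u}$ and accepts such an input $Z$. Every $Y\subsetneq Z$ violates some clause. The first such clause has a positive variable in $Z\setminus Y$. So $Z$ can be built from $\emptyset$ by $u$ choices, each among at most $w$ options. The CNF therefore accepts at most $w^u$ minimal inputs. But $2^ww^u<u^u$.

For $d\ge3$ we use induction. Assume that the bottom gates are ANDs; otherwise exchange $0$ and $1$ in the projection. Take their sets of inputs as the blocks.

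For fixed $y_1,\dots,y_{d-1}$, the function $Qy_d\,T_y$ is a DNF of width at most $w$ or the negation of one. By Lemma 10, with probability at least $3/4$ all these functions have decision tree depth at most $w$ under $\rho$.

A block has no marked variable with probability at most $e^{-u/(w+1)}$. A gate directly above the blocks expects $u^2/(44w)\ge2u$ live children, so it has fewer than $u$ with probability $e^{-\Omega(u)}$. There are only $u^{O(1)}$ gates. Hence some $\rho$ avoids all these failures.

Under this $\rho$, a live bottom gate computes $z_B$, and every other bottom gate computes $0$. Setting the surplus $z_B$ to $0$ shows that $G_{d-1,u}\in\Sigma_{d-1}[w]$, contrary to the induction hypothesis. ∎

To deal with the remaining propositional quantifiers, we use a consequence of the multi-switching lemma [9, 19], in the form given by [7, Theorem 1.1]. Let $\mathcal R_p$ leave each variable free with probability $p$ and otherwise fix it to a random bit, independently. For every $c$ there is a constant $A$ such that all unbounded fan-in AND/OR formulas $C$ of depth at most $c$ and size at most $S$, where $S\ge2$, satisfy
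$$\Pr_{\rho\sim\mathcal R_p}[\mathrm{DT}(C|_\rho)\ge t]\le\big(pA(\log S)^c\big)^t\qquad(0\le p\le1,\ t\ge1).\tag{2}$$

**Lemma 12.** *Fix $d,c\ge1$ and $0<\gamma<1$. Let $u=2^b$ and $\ell=\lceil\gamma b\rceil$. Obtain $G^\oplus$ from $G_{d,u}$ by replacing each leaf with the parity of $2^\ell$ new variables. For large $b$, the function $G^\oplus$ cannot be written as $\exists y_1\forall y_2\cdots Qy_d\;C_y(z)$, where $|y|\le u^{1-\gamma}-3$ and the $C_y$ are formulas of depth at most $c$ and size at most $2^{u^{\gamma/(2c)}}$.*

*Proof.* Suppose it can, and put $w=\lfloor u^{1-\gamma}\rfloor$ and $p=1/(2Au^{\gamma/2})$. By (2), with probability at least $3/4$ all $C_y$ have decision tree depth at most $w$ under $\mathcal R_p$. A given parity loses all its variables with probability at most $e^{-p2^\ell}=\exp(-\Omega(u^{\gamma/2}))$.

So some restriction simplifies all $C_y$ and leaves a free variable in every parity. Fix all but one variable in each parity, and negate the remaining one where necessary. This gives $G_{d,u}\in\Sigma_d[w]$, contradicting Lemma 11. ∎

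**Theorem 13.** *For all $d,c\ge1$ and $\varepsilon>0$ there are $\delta>0$ and first-order formulas $\varphi_k$ of rank $k$ and size $O(k)$ with the following property. For large $k$, every $(d,c)$-form that is equivalent to $\varphi_k$ and has size at most $2^{\delta k}$ has arity at least $(1-\varepsilon)k/\max\{1,2d-2\}$. The matrix of $\varphi_k$ is in CNF, and its only free variable always occurs with the same arguments.*

*Proof.* Let $\gamma>0$ be small. Choose $b$ maximal with $e_db+3\ell\le k$, where $\ell=\lceil\gamma b\rceil$, and put $u=2^b$. Let $\vec Q\vec x$ be the prefix of length $e_db$ whose tree computes $G_{d,u}$. Up to dummy quantifiers, $\varphi_k$ is
$$\vec Q\vec x\;\exists p_1\forall q_1\exists r_1\cdots\exists p_\ell\forall q_\ell\exists r_\ell\;\Big(\big(f(\vec x,\vec q\,)\leftrightarrow r_\ell\big)\land\bigwedge_{i=1}^{\ell}\big(r_i\leftrightarrow (p_i\oplus(q_i\land r_{i-1}))\big)\Big),$$
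where $r_0=1$. Each conjunct has a CNF with constantly many clauses.

Read $r_i$ as the claimed parity of $f$ on the subcube given by $\vec x,q_1,\dots,q_i$. The claim $r_{i-1}$ is correct iff, for some $p_i$, the two halves of its subcube have parities $p_i$ and $p_i\oplus r_{i-1}$. By backward induction, $\varphi_k$ computes $G^\oplus$ of the truth table of $f$.

Take an equivalent $(d,c)$-form of size $s$ and arity $a$, and fix any other free variables arbitrarily. Its quantified truth tables have at most $s2^a$ bits in total. Once these tables and the propositions are fixed, the matrix can be evaluated with at most $s$ queries to $f$. Hence, for fixed tables, the first-order part is a formula of depth at most $c+2$ and size $2^{O(s)}$.

Choose $\delta$ so that $2^{\delta k}=o(u^{\gamma/(2c+4)})$. Lemma 12 then gives $s2^a>u^{1-\gamma}-3$. For large $k$ it follows that
$$a\ge(1-2\gamma)b\ge\frac{(1-2\gamma)k}{e_d+3\gamma}-O(1).$$
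A sufficiently small $\gamma$ proves the theorem. ∎

Theorems 9 and 13 together give the following.

**Corollary 14.** *We have $\alpha_1=1$, $\alpha_2=1/2$ and $\alpha_3=1/4$. For all $d\ge3$,*
$$\frac1{2d-2}\le\alpha_d\le\frac1{\lfloor(3d-1)/2\rfloor}<\frac1d .$$

**Corollary 15.** *Let $n=2^k$. The maximum, over $\pi\in\{\exists,\forall\}^k$, of the least size of an OR-AND-OR-AND circuit for $F_\pi$ is $2^{n^{1/4\pm o(1)}}$.*

*Proof.* The upper bound follows from Lemmas 8 and 4 with $d=3$.

For the lower bound, take the prefix of $\varphi_k$ for $d=3$. Substituting literals and constants for the leaves turns $F_\pi$ into $G^\oplus$. In a circuit of size $S$, a path through the top three layers is described by $O(\log(S+n))$ bits and ends in a conjunction of literals. Lemma 12 gives $\log S=\Omega(n^{(1-\gamma)/(4+3\gamma)})$, and $\gamma>0$ is arbitrary. ∎

Finally, we check that negations are needed in Theorem 9. Call a form *positive* if $f$ occurs only under an even number of negations and never inside an argument. The following is the monotone phenomenon of [12], transferred to our setting by a standard round elimination argument.

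**Proposition 16.** *For all $d,c\ge1$ and $\varepsilon>0$ there are $\delta>0$ and first-order formulas of rank $k$ with matrix $f(\vec x)$ such that, for large $k$, every equivalent positive $(d,c)$-form of size at most $2^{\delta k}$ has arity at least $(1-\varepsilon)k/d$.*

*Proof.* For a read-once tree $F$, choose a random child at each OR gate and keep all children of AND gates. Let $X_F$ be the input that is $1$ exactly on the leaves reached. Define the false input $Y_F$ dually, and put
$$\mathrm{err}(g,F)=\Pr[g(X_F)=0]+\Pr[g(Y_F)=1].$$

Let $F$ be an AND of $m$ copies of $F'$. Let $g$ be an OR of at most $2^t$ monotone functions, with $\mathrm{err}(g,F)\le1/2$. Some disjunct $g'$ accepts $X_F$ with probability at least $2^{-t-1}$. Obtain $g_i$ from $g'$ by setting all inputs outside the $i$-th copy to $1$.

By monotonicity and independence, $\prod_i\Pr[g_i(X_{F'})=1]\ge2^{-t-1}$, so $\sum_i\Pr[g_i(X_{F'})=0]\le t+1$. The average of $\Pr[g_i(Y_{F'})=1]$ equals $\Pr[g'(Y_F)=1]$. Hence some $i$ satisfies
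$$\mathrm{err}(g_i,F')\le\mathrm{err}(g,F)+(t+1)/m.$$
The dual statement holds as well.

Now let $F$ be alternating with an AND root. Give it $d$ levels of fan-in $2^b$, followed by $c+4$ levels of fan-in $2^{\lceil\gamma b\rceil}$. A positive form of size $s$ and arity $a$ yields a monotone alternating circuit with an OR root. After inserting gates of fan-in one, this circuit has $d$ layers of fan-in at most $2^{s2^a}$, followed by $c+3$ layers of fan-in at most $2^s$.

Suppose that $s\le2^{\gamma b/2}$ and $a\le(1-\gamma)b$. Removing the layers one at a time leaves a variable or a constant with error $o(1)$ against a single gate of fan-in at least two. But this error is at least $1/2$. Since $F$ is the tree of a prefix of length $(d+(c+4)\gamma)b+O(1)$, a small $\gamma$ and dummy quantifiers give the claim. ∎

## 6 Conclusion

With one function block, the arity $2k$ in Lück's reduction can be halved asymptotically, and no more. A second block halves it again, and so does a third. The last saving depends on treating a monotone formula in a non-monotone way. A player may refute a claim about the root by exhibiting more subtrees of some value than were reported, whichever player that value favours.

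Several questions remain. Is $\alpha_4$ equal to $1/6$, to $1/5$, or to a number in between? Does $d\alpha_d$ converge? If so, its limit lies between $1/2$ and $2/3$.

Lemma 7 uses the fact that all subtrees of one height have the same certificate sizes. Does Corollary 15 nevertheless extend to all De Morgan formulas with $n$ leaves? Finally, unlike the reduction in [16], Theorem 9 does not preserve conjunctive normal form. Can the same arities be reached with a CNF matrix and a single universal block of propositions?
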